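# Lower Bounds for Non-Exponential Discounting in Strategy Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategy Logic with discounting, SL[D], gives a lower value to goals that are achieved later. For exponential discounting, the known bound on its model-checking problem is that of Strategy Logic. For other discounting functions, the cost has been expected to depend on quantifier alternation and on how fast the functions decay. We show that these two parameters do not determine it. Our lower bounds concern the exact threshold problem with perfect recall, and use one agent, one strategy quantifier, a fixed game and the threshold 1/2. The one-agent, one-quantifier problem is known to be in PSPACE for the function $2^{-i}$. We prove that it is 2EXPSPACE-complete for an explicit function within a factor $1+O(2^{-i^2})$ of $2^{-i}$. It is TOWER-complete, and hence non-elementary, for $\min\{1,(1+2^{-i})/(i+1)\}$, and TOWER-hard for $1/\log_2(i+2)$. We also characterize when the problem at threshold 1/2 is elementary, among strictly decreasing, rational-valued functions that start at 1 and are computable in elementary time.

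## 1 Introduction

This paper asks how far the complexity bounds for strategic reasoning with discounting extend beyond exponential discounting. Strategy Logic (SL) [Chatterjee et al., 2010; Mogavero et al., 2014] quantifies explicitly over the strategies of agents. Mittelmann, Murano and Perrussel [2023] combined it with the discounted until operator of Almagor, Boker and Kupferman [2014]. The resulting logic SL[D] is parameterized by a set D of discounting functions, so agents may have different attitudes to time. In their secretary game, for instance, one voter discounts by $1/(i+1)$ and the other by $2^{-i}$.

For agents with perfect recall, Mittelmann et al. give a $(k+1)$-EXPTIME bound for formulas with $k$ quantifier alternations, assuming that every function in D is exponential. For other functions they offer the same guideline as Almagor et al.: faster decay should lead to smaller automata. The guideline is plausible. To compare a discounted eventuality with a threshold $t$, one only has to look ahead until the discount falls below $t$.

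The threshold, however, changes inside the formula. Comparing $d(n)(1-x)$ with $t$ amounts to comparing $x$ with $1-t/d(n)$. If $d(n)$ is barely above $t$, the new threshold is tiny, and the next discounted operator has to look much further ahead. This can happen again at every negation.

**Contribution.** We show that this growth is inherent in the model-checking problem. We consider perfect recall and sentences with a single universal quantifier over one-agent games. Table 1 summarizes the bounds.

1. For $d_{\mathrm{hyp}}(i)=\min\{1,(1+2^{-i})/(i+1)\}$, which is built from the two functions of the secretary game, the problem is TOWER-complete. For logarithmic discounting it is TOWER-hard (Theorem 1). For these functions, SL[D] therefore has no $f(k)$-EXPTIME bound in the number $k$ of alternations, whatever $f$ is.
2. Let $d$ be strictly decreasing, rational-valued and computable in elementary time, with $d(0)=1$. The problem at threshold 1/2 is elementary exactly when the look-ahead described above grows elementarily with the nesting depth (Theorem 2).
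3. For a function $d_{\exp}$ that equals $2^{-i}$ except at $i=1,4,16,256,\dots$, where it is larger by a factor $1+O(2^{-i^2})$, the problem is 2EXPSPACE-complete (Theorem 3).

| Discounting function | Complexity | Source |
|---|---|---|
| $2^{-i}$ | PSPACE-complete | Almagor et al. [2014] |
| $d_{\exp}(i)\sim 2^{-i}$ | 2EXPSPACE-complete | Theorem 3 |
| $1/(i+1)$ | in EXPSPACE | Proposition 1 |
| $d_{\mathrm{hyp}}(i)\sim 1/(i+1)$ | TOWER-complete | Theorem 1 |
| $1/\log_2(i+2)$ | TOWER-hard | Theorem 1 |

*Table 1: Model checking with one agent and one universal quantifier.*

By the space hierarchy theorem, $d_{\exp}$ is strictly harder than $1/(i+1)$, although it decays exponentially faster. The two completeness results also identify the worst cases of this problem. For strictly decreasing polynomial-time functions with $d(0)=1$, exponential decay always gives membership in 2EXPSPACE, and polynomial decay always gives membership in TOWER.

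**Outline.** Section 2 reviews related work and Section 3 recalls the logic. Section 4 studies the thresholds that negation generates and presents our functions. Section 5 proves the lower bounds, and Section 6 concludes. The upper bounds are proved in Appendix A.

## 2 Related Work

Model checking SL is non-elementary [Mogavero et al., 2014], and so is model checking its quantitative extension SL[F] [Bouyer et al., 2019]. That hardness comes from nested strategy quantifiers. Our sentences have one quantifier, so our bounds hold already for discounted LTL.

Discounted branching-time properties were studied by de Alfaro et al. [2005]. Almagor et al. [2014] introduced LTL with arbitrary discounting functions. They gave a decision procedure for its threshold problem and a PSPACE bound for exponential functions, and showed that adding an average operator leads to undecidability. Our upper bounds come from counting the states of their automaton. We know of no published lower bound beyond PSPACE for their basic logic. Nakagawa and Hasuo [2015] compute near-optimal paths for that logic, and call the look-ahead for a given threshold its event horizon. Alur et al. [2023] study discounted LTL on Markov decision processes.

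Our reductions use two classical ideas. Storing counters as phase differences between clocks of a common, unknown period goes back to Alur et al. [1993]; see also Alur et al. [2001] on parametric LTL. Comparing machine configurations at an exact distance is the standard route to space lower bounds for metric temporal logics [Alur and Henzinger, 1993]. Discounted LTL has neither parameters nor exact distances, and our task is to obtain both, at a very large scale, from a fixed discounting function.

For $d(n)=1/(n+1)$, the map $t\mapsto 1-t/d(n)$ underlies the expansions of Pierce [1929]. Boker et al. [2015] give a different link between discounting and number expansions, for discounted sums.

## 3 The Logic and Its Model-Checking Problem

A *discounting function* is a non-increasing map $d:\mathbb N\to[0,1]$ with limit 0. We call $d$ *proper* if it is strictly decreasing and $d(0)=1$. Throughout, $\mathrm D=\{d\}$ for one fixed proper function $d$. In particular, $d$ is positive. We call $d$ *polynomial-time* if $d(i)$ is rational and can be computed, as a fraction of binary integers, in time polynomial in $i$.

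**Definition 1.** The formulas of LTL[$d$] over a finite set AP of propositions are given by
$$\psi ::= \top\mid p\mid\neg\psi\mid\psi\vee\psi\mid \mathsf X\psi\mid\psi\,\mathsf U\,\psi\mid\psi\,\mathsf U_d\,\psi .$$
Fix a word in $(2^{\mathrm{AP}})^\omega$. The value $[\![\psi]\!]_u\in[0,1]$ at position $u$ is defined as follows. The formula $\top$ has value 1, and $p$ has value 1 or 0 according to whether it holds at $u$. Negation is $x\mapsto 1-x$, disjunction is maximum, $[\![\mathsf X\psi]\!]_u=[\![\psi]\!]_{u+1}$, and
$$[\![\psi_1\,\mathsf U_d\,\psi_2]\!]_u=\sup_{i\ge0}\min\Big(d(i)[\![\psi_2]\!]_{u+i},\ \min_{j<i}d(j)[\![\psi_1]\!]_{u+j}\Big).$$
The clause for $\mathsf U$ is the same without the factors $d(i)$ and $d(j)$.

We use the usual abbreviations. Thus $\mathsf F\psi$ and $\mathsf G\psi$ give the supremum and infimum of the values of $\psi$ from the current position on, and $\mathsf F_d\psi=\top\,\mathsf U_d\,\psi$ has value $\sup_i d(i)[\![\psi]\!]_{u+i}$.

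A formula without $\mathsf U_d$ is *Boolean*. It has value 0 or 1, as in LTL. For Boolean $\alpha$, let
$$\langle\alpha\rangle\psi:=\neg\alpha\ \mathsf U_d\ (\alpha\wedge\psi).$$
If $v$ is the first position $v\ge u$ that satisfies $\alpha$, then
$$[\![\langle\alpha\rangle\psi]\!]_u=d(v-u)\,[\![\psi]\!]_v .\tag{1}$$

SL[D] adds strategy quantifiers, and bindings $(a,s)$ of a strategy $s$ to an agent $a$. It is interpreted over concurrent game structures (CGS). We only need the case of one agent. A CGS then consists of finite sets of states and actions, an initial state, a transition function, and a labeling of states by subsets of AP. A perfect-recall strategy maps histories to actions, so every play is the outcome of some strategy. For $\psi$ in LTL[$d$], the value of the sentence $\forall s\,(a,s)\psi$ is the infimum of $[\![\psi]\!]_0$ over the words that label plays.

**Remark 1.** Mittelmann et al. write a maximum for strategy quantification. An optimal strategy need not exist [Nakagawa and Hasuo, 2015], so we read it as a supremum. As usual in SL, strategies keep the history when a temporal operator advances the play.

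**Definition 2.** The problem $\mathrm{MC}(d)$ takes a one-agent CGS, an LTL[$d$] formula $\psi$ and a rational $\vartheta\in[0,1]$ written in binary. It asks whether $\forall s\,(a,s)\psi$ has value at least $\vartheta$ under perfect recall. Its restriction to $\vartheta=1/2$ is $\mathrm{MC}_{1/2}(d)$.

This is a special case of SL[D] model checking, and it coincides with the model-checking problem of Almagor et al.

Call $\psi$ *feasible* if $[\![\psi]\!]_0>1/2$ on some word. Let $\mathcal G_{\mathrm{AP}}$ be the CGS whose states and actions are the subsets of AP. Each state is its own label, the initial state is $\emptyset$, and action $A$ always leads to state $A$. Then
$$\forall s\,(a,s)\,\mathsf X\neg\psi\ \text{ has value at least }1/2\text{ in }\mathcal G_{\mathrm{AP}}\iff\psi\text{ is not feasible}.\tag{2}$$
Our complexity classes are closed under complement, so it suffices to prove lower bounds for feasibility.

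Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. The class TOWER consists of the problems decidable in space $\mathrm{tow}(p(n))$ for some elementary function $p$. It has complete problems under elementary reductions, and these are not elementary [Schmitz, 2016]. For 2EXPSPACE we use polynomial-time reductions.

## 4 Thresholds Under Negation

### 4.1 The Iterated Horizon

**Definition 3.** The *horizon* of $t\in(0,1)$ is $h(t)=\max\{n: d(n)>t\}$. For $0\le n\le h(t)$, the *step with digit $n$* maps $t$ to $1-t/d(n)$, which again lies in $(0,1)$. Let $T_k(\vartheta)$ be the finite set of numbers obtained from $\vartheta\in(0,1)$ in at most $k$ steps, and let $T_k=T_k(1/2)$. The *iterated horizon* of $d$ is
$$H_d(k)=\max\{h(t):t\in T_k\}.$$

The step with digit 0 is $t\mapsto1-t$. It fixes $1/2$, so every element of $T_k$ can be reached in exactly $k$ steps. For $2^{-i}$ and for $1/(i+1)$, no other digit is available at $1/2$, and $H_d$ is identically 0.

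### 4.2 Almost Hyperbolic and Logarithmic Discounting

Let $d_{\mathrm{hyp}}(0)=1$ and $d_{\mathrm{hyp}}(i)=(1+2^{-i})/(i+1)$ for $i\ge1$. Let $d_{\log}(i)=1/\log_2(i+2)$. Both functions are proper, and $d_{\mathrm{hyp}}$ is polynomial-time. Table 2 shows the first steps for $d_{\mathrm{hyp}}$.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| threshold | 1/2 | 1/3 | 1/5 | 1/17 | 1/65537 |
| next digit | 1 | 2 | 4 | 16 | 65536 |

*Table 2: Thresholds generated by $d_{\mathrm{hyp}}$.*

**Lemma 1.** *For $d\in\{d_{\mathrm{hyp}},d_{\log}\}$ and all $k$, we have $H_d(k)\ge\mathrm{tow}(k)$.*

*Proof.* For $d_{\mathrm{hyp}}$, let $t=1/(n+1)$ with $n\ge1$. Then $d(n)>t$, and
$$1-\frac t{d(n)}=1-\frac1{1+2^{-n}}=\frac1{2^n+1}.$$
By induction, $1/(\mathrm{tow}(k)+1)$ belongs to $T_k$. Its horizon is at least $\mathrm{tow}(k)$.

For $d_{\log}$, let $t=1/y$ with $y\ge2$, and let $n=h(t)$. Then $\log_2(n+2)<y\le\log_2(n+3)$. The step with digit $n$ gives
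$$\frac{y-\log_2(n+2)}{y}\ \le\ \frac1{y\,(n+2)\ln2}\ \le\ \frac1{2\ln 2\cdot(2^y-1)}\ \le\ 2^{-y}.$$
The last inequality uses $2^y-1\ge\frac34 2^y$ and $\frac32\ln2>1$. By induction, $T_k$ contains some $1/y$ with $y\ge\mathrm{tow}(k+1)$. Its horizon is at least $2^y-3\ge\mathrm{tow}(k)$. ∎

### 4.3 Almost Exponential Discounting

Let $p_0=1$ and $p_j=2^{2^j}$ for $j\ge1$, and let $P=\{p_j:j\ge0\}=\{1,4,16,256,\dots\}$. Every element of $P$ is congruent to 1 modulo 3. Define
$$d_{\exp}(i)=2^{-i}\beta(i),\qquad \beta(p_j)=\frac1{1-2^{-p_{j+1}}},\qquad \beta(i)=1\ \text{ for } i\notin P .$$
This function is polynomial-time. It is proper because $\beta(0)=1$ and $1\le\beta<2$.

**Lemma 2.** *Let $d=d_{\exp}$ and $j\ge2$. Then $2^{-m}\in T_{j+3}$ for every integer $m$ with $1\le m\le3p_j$.*

*Proof.* The step with digit $p_i$ maps $2^{-p_i}$ to $2^{-p_{i+1}}$. Hence $2^{-p_{j+1}}\in T_{j+1}$. Since $p_{j+1}=p_j^2$ and $p_j\ge16$, the number $p_{j+1}-m$ lies strictly between $p_j$ and $p_{j+1}$. The step with this digit therefore gives $1-2^{-m}$, and a step with digit 0 gives $2^{-m}$. ∎

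## 5 Model Checking With Non-Exponential Discounting

The following upper bounds are proved in Appendix A.

**Proposition 1.** *Let $d$ be proper and rational-valued.*

- *(a) If $d$ is polynomial-time and $d(i)=O(\lambda^i)$ for some $\lambda\in(0,1)$, then $\mathrm{MC}(d)$ is in 2EXPSPACE.*
- *(b) If $d$ is polynomial-time and $d(i)=O(i^{-\varepsilon})$ for some $\varepsilon>0$, then $\mathrm{MC}(d)$ is in TOWER.*
- *(c) If $d(i)=1/(i+1)$, then $\mathrm{MC}(d)$ is in EXPSPACE.*
- *(d) If $d$ is computable in elementary time and $H_d$ has an elementary upper bound, then $\mathrm{MC}_{1/2}(d)$ is elementary.*

### 5.1 From Thresholds to Equal Lengths

For the lower bounds, a prefix of the word chooses a sequence of digits, and with it a threshold. The formula never checks this choice. It compares values with the chosen threshold from both sides, which forces certain intervals to have a common length.

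The proposition $\mathit{go}$ marks the end of the prefix. The Boolean formula $\mathit{Once}:=\neg\mathit{go}\,\mathsf U\,(\mathit{go}\wedge\mathsf{XG}\neg\mathit{go})$ says that $\mathit{go}$ holds at exactly one position. We call this position the *origin* $o$. The formula $@\psi:=\mathsf F(\mathit{go}\wedge\psi)$ then has value $[\![\psi]\!]_o$ at every position up to $o$. With a further proposition $\sharp$, define
$$\begin{aligned}S_0&:=\mathsf F\,\mathit{go}, & S_{k+1}&:=\neg\sharp\ \mathsf U\ (\sharp\wedge\mathsf XS_k),\\ Z_0(\psi)&:=@\psi, & Z_{k+1}(\psi)&:=\langle\sharp\rangle\,\mathsf X\neg Z_k(\psi).\end{aligned}$$
The Boolean formula $S_k$ says that $\sharp$ occurs at least $k$ times before the origin.

**Lemma 3.** *Let $k$ be even. For every word satisfying $\mathit{Once}\wedge S_k$ there is a real number $t$, called its level, such that for all $\psi$,*
$$[\![Z_k(\psi)]\!]_0>\tfrac12\iff[\![\psi]\!]_o>t,\qquad [\![\neg Z_k(\psi)]\!]_0>\tfrac12\iff[\![\psi]\!]_o<t .$$
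*Every $t\in T_k$ is obtained as the level by a suitable placement of $\sharp$, provided that the origin is late enough.*

*Proof.* Let $n_0,\dots,n_{k-1}$ be the lengths of the $\sharp$-free stretches that precede the first $k$ occurrences of $\sharp$. Put $f_j(x)=d(n_j)(1-x)$ and $f=f_0\circ\dots\circ f_{k-1}$. By (1), $[\![Z_k(\psi)]\!]_0=f([\![\psi]\!]_o)$. Since $k$ is even and $d$ is positive, $f$ is an affine map with positive slope. So $t=f^{-1}(1/2)$ has the required property.

Finally, $f_j^{-1}(y)=1-y/d(n_j)$ is the step with digit $n_j$. To obtain a given $t\in T_k$, let $n_0,\dots,n_{k-1}$ be the digits of $k$ steps that lead from $1/2$ to $t$. ∎

Let $\Pi$ be a finite set of pairs $(\alpha,\gamma)$ of Boolean formulas. Each position $u\ge o$ that satisfies $\alpha$ starts an *interval* for the pair $(\alpha,\gamma)$. The interval ends at the first $v>u$ that satisfies $\gamma$. Its length is $v-u$, or $\infty$ if there is no such $v$. A word is *$N$-regular* for $\Pi$ if it satisfies $\mathit{Once}$ and all its intervals have length $N$.

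**Lemma 4.** *For even $k$ there is a formula $\mathit{Eq}_k(\Pi)$, of size linear in $k$ and the size of $\Pi$, which uses two fresh propositions $\sharp$ and $\mathit{odd}$ and has the following properties.*

- *(i) If $[\![\mathit{Eq}_k(\Pi)]\!]_0>1/2$, then the word is $N$-regular for some integer $N\ge3$.*
- *(ii) Let $N\ge3$, and suppose that $d(N-3)>t>d(N-1)$ for some $t\in T_k$. In every $N$-regular word with a late enough origin, $\sharp$ and $\mathit{odd}$ can be placed so that $[\![\mathit{Eq}_k(\Pi)]\!]_0>1/2$.*

*Proof.* Below, $\bigwedge$ and $\bigvee$ range over $(\alpha,\gamma)\in\Pi$. Let $\mathit{Par}$ be the conjunction of
$$\mathsf G(\mathit{odd}\leftrightarrow\mathsf X\neg\mathit{odd}),\qquad \bigwedge\mathsf G\big(\alpha\to\mathsf X(\neg\gamma\wedge\mathsf X\neg\gamma\wedge\mathsf F\gamma)\big),\qquad \pi(\mathit{odd})\vee\pi(\neg\mathit{odd}),$$
where $\pi(\chi):=\bigwedge\mathsf G\big(\alpha\to(\chi\leftrightarrow\mathsf X(\neg\gamma\,\mathsf U\,(\gamma\wedge\mathit{odd})))\big)$. It says that $\mathit{odd}$ alternates, and that all interval lengths are finite, at least 3, and of the same parity. Define
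$$\mathit{Up}:=\bigwedge\mathsf G\big(\alpha\to\mathsf X\langle\mathsf{XX}\gamma\rangle\top\big),\qquad \mathit{Low}:=\bigvee\mathsf F\big(\alpha\wedge\mathsf X\langle\gamma\rangle\top\big),$$
$$\mathit{Eq}_k(\Pi):=\mathit{Once}\wedge S_k\wedge@\mathit{Par}\wedge Z_k(\mathit{Up})\wedge\neg Z_k(\mathit{Low}).$$
If $\mathit{Par}$ holds at the origin, then (1) gives
$$[\![\mathit{Up}]\!]_o=\inf_\ell d(\ell-3),\qquad[\![\mathit{Low}]\!]_o=\sup_\ell d(\ell-1),$$
where $\ell$ ranges over the lengths of the intervals.

For (i), let $t$ be the level. By Lemma 3, every length $\ell$ satisfies $d(\ell-3)>t>d(\ell-1)$. Two lengths with $\ell'\ge\ell+2$ would give $t<d(\ell'-3)\le d(\ell-1)<t$. So any two lengths differ by at most one. As they have the same parity, they are equal.

For (ii), let $\mathit{odd}$ alternate and place $\sharp$ so that the level is $t$. Then $[\![\mathit{Up}]\!]_o\ge d(N-3)>t>d(N-1)\ge[\![\mathit{Low}]\!]_o$, and Lemma 3 applies. ∎

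### 5.2 Non-Elementary Complexity Without Alternation

A *counter machine* has finitely many counters and locations, and one instruction at each location. An instruction may increment a counter and jump. It may instead branch on whether a counter is zero, and decrement the counter if it is not. Accepting and rejecting locations loop without changing the counters. The input is placed in the first counter.

We use the standard fact that a Turing machine working in space $S$ on the binary representation of $m$ can be simulated by a counter machine with input $m$ and counters bounded by $2^{O(S+\log m)}$ [Fischer et al., 1968].

**Lemma 5.** *Given a counter machine $M$ and numbers $m$ and $k$, one can compute a formula $\psi_{M,m,k}$ in time polynomial in $|M|+m+k$, over propositions that depend only on $M$, such that:*

- *(i) if $\psi_{M,m,k}$ is feasible, then $M$ accepts $m$;*
- *(ii) if $M$ accepts $m$ and its counters never exceed $H_d(k)$, then $\psi_{M,m,k}$ is feasible.*

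*Proof.* Let $\mathit{Run}$ be a Boolean formula that imposes the following conditions from the origin on.

1. The proposition $\mathit{rnd}$ holds at the origin and infinitely often. Each occurrence starts a *round*. The *offset* of a position is its distance from the start of its round.
2. Each round is labeled throughout by one location of $M$ and one truth value of a proposition $\mathit{flag}$. Consecutive rounds have opposite flags. For each counter $c$, each round has exactly one position marked $\mathit{old}_c$ and exactly one marked $\mathit{new}_c$.
3. The first round has the initial location. In it, $\mathit{old}_1$ has offset $m$ and every other $\mathit{old}_c$ has offset 0.
4. Executing the instruction of a round on the offsets of its marks $\mathit{old}_c$ gives the offsets of its marks $\mathit{new}_c$ and the location of the next round.
5. Some round has an accepting location.

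These conditions have an LTL formula of polynomial size. In Condition 4, a zero test asks whether $\mathit{old}_c$ holds at the start of the round, and the marks $\mathit{old}_c$ and $\mathit{new}_c$ are equal or adjacent. For instance, an increment of $c$ at location $q$ is expressed by $\mathsf G\big((q\wedge\mathit{old}_c)\to\mathsf X(\mathit{new}_c\wedge\neg\mathit{rnd})\big)$.

Let $\Pi$ consist of $(\mathit{rnd},\mathit{rnd})$ and, for each counter $c$, the pairs
$$(\mathit{new}_c\wedge\mathit{flag},\ \mathit{old}_c\wedge\neg\mathit{flag}),\qquad(\mathit{new}_c\wedge\neg\mathit{flag},\ \mathit{old}_c\wedge\mathit{flag}).$$
Put $\psi_{M,m,k}:=\mathit{Eq}_{2k}(\Pi)\wedge@\mathit{Run}$.

For (i), take a word on which this formula exceeds $1/2$. By Lemma 4 it is $N$-regular for some $N$, so every round has length $N$. Suppose that $\mathit{new}_c$ has offset $x$ in one round and $\mathit{old}_c$ has offset $x'$ in the next. These two positions form an interval of length $N+x'-x$, so $x'=x$. The rounds therefore describe the run of $M$ on $m$, which accepts by Condition 5.

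For (ii), let $H=H_d(k)$ and choose $t\in T_k\subseteq T_{2k}$ with $h(t)=H$. Then $d(H)>t\ge d(H+1)>d(H+2)$. Write the run of $M$ in rounds of length $N=H+3$, after a late enough origin. The resulting word satisfies $@\mathit{Run}$ and is $N$-regular, so Lemma 4(ii) applies. ∎

**Theorem 1.** *$\mathrm{MC}(d_{\mathrm{hyp}})$ is TOWER-complete, and $\mathrm{MC}(d_{\log})$ is TOWER-hard. Both lower bounds hold for a fixed CGS and the threshold $1/2$.*

*Proof.* Fix a TOWER-complete language. There are a counter machine $M$ and an elementary function $p$ such that $M$, given the numerical code $m$ of a string $x$, decides membership of $x$ with counters bounded by $\mathrm{tow}(p(|x|))$. Let $k=p(|x|)$. By Lemmas 1 and 5, $x$ belongs to the language if and only if $\psi_{M,m,k}$ is feasible. This formula is computable from $x$ in elementary time and uses a fixed set of propositions. Hardness follows from (2). Membership for $d_{\mathrm{hyp}}$ is Proposition 1(b). ∎

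At threshold $1/2$, growth of the iterated horizon is the only source of non-elementary complexity, as long as $d$ itself is elementary.

**Theorem 2.** *Let $d$ be proper, rational-valued and computable in elementary time. Then $\mathrm{MC}_{1/2}(d)$ is elementary if and only if $H_d$ has an elementary upper bound.*

*Proof.* One direction is Proposition 1(d). For the other, suppose that $\mathrm{MC}_{1/2}(d)$ is elementary. By (2), so is feasibility.

Let $M$ be a counter machine that behaves as follows. On an input $m$ that codes a pair $(M',k)$, it computes $\psi_{M',m,k}$ and accepts exactly when this formula is not feasible. We can choose $M$ so that its counters are bounded by an elementary function of $m$. Let $m_k$ code the pair $(M,k)$. Then the counters of $M$ on input $m_k$ are bounded by $E(k)$, for an elementary function $E$.

If $\psi_{M,m_k,k}$ were feasible, $M$ would reject $m_k$ by construction and accept it by Lemma 5(i). So the formula is not feasible, and $M$ accepts $m_k$. By Lemma 5(ii), some counter must exceed $H_d(k)$ during this run. Hence $H_d(k)<E(k)$ for all $k$. ∎

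### 5.3 Almost Exponential Discounting

For $d_{\exp}$, the iterated horizon is doubly exponential. Counters of that size simulate only exponential space, so we need a different encoding to match Proposition 1(a).

Cut an interval of length $N$ into three parts of lengths $x$, $y$ and $z$. Then
$$d_{\exp}(x)\,d_{\exp}(y)\,d_{\exp}(z)=2^{-N}\beta(x)\beta(y)\beta(z).$$
This product exceeds $2^{-N}$ exactly when one of the lengths lies in $P$. We use this to detect, at all positions at once, errors between cells at distance $p_j$.

**Theorem 3.** *$\mathrm{MC}(d_{\exp})$ is 2EXPSPACE-complete. The lower bound holds for a fixed CGS and the threshold $1/2$.*

*Proof.* Membership is Proposition 1(a). For hardness, fix a deterministic one-tape Turing machine $M$ that decides a 2EXPSPACE-complete language and never moves left of its first cell. Given a nonempty input $x=x_1\dots x_n$, choose $j\ge2$, polynomial in $n$, such that $n<p_j$ and $M$ uses fewer than $p_j$ cells. Let $k\in\{j+3,j+4\}$ be even.

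Let $\Sigma$ consist of the tape symbols, the pairs of a state and a tape symbol, and a separator $\bullet$. Let $\mathrm{next}:\Sigma^3\to\Sigma$ be the usual local rule, which gives the content of a cell after one step from the contents of that cell and its two neighbors. Separators never change, a head that moves onto a separator disappears, and halting configurations repeat.

**Layout.** We number positions from the origin. Let $\mathit{Base}$ be a Boolean formula of size $O(n)$ that imposes the following conditions.

1. The proposition $\mathit{blk}$ holds at the origin and infinitely often. Its occurrences start *blocks* $0,1,2,\dots$
2. Among four propositions $c_0,\dots,c_3$, exactly $c_{r\bmod4}$ holds throughout block $r$. Indices of these *colors* are read modulo 4.
3. Each position $u$ carries exactly one symbol $z_u\in\Sigma$.
4. Blocks 1 and 2, followed by the first position of block 3, spell $\bullet\,(q_0,x_1)\,x_2\dots x_n\,\square\dots\square\,\bullet$. Here $q_0$ is the initial state and $\square$ is the blank.
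5. An accepting state occurs in some block $r\ge1$.

Suppose that all blocks have the same length $B\ge3$. Call a pair $(u,v)$ of positions *faulty* if $z_{v+1}\ne\mathrm{next}(z_u,z_{u+1},z_{u+2})$. We aim to enforce that
$$\text{no pair }(u,u+2B)\text{ with }u\ge B\text{ is faulty}.\tag{3}$$
Given Condition 4, this says that the word from block 1 on lists the successive configurations of $M$ on $2B-1$ cells. If the head leaves these cells, no state appears afterwards. So (3) and Condition 5 imply that $M$ accepts $x$.

**The formula.** With a fresh proposition $\mathit{tick}$, define for each color $g$
$$\tau:=\neg\mathsf F_d(\mathit{tick}\wedge\mathsf{XF}_d\,\mathit{tick}),\qquad \mathit{End}_g:=\langle\mathsf Xc_{g+1}\rangle\tau,\qquad [g]\psi:=\neg c_{g+1}\,\mathsf U_d\,(c_g\wedge\psi).$$
At a position $u$ whose color is neither $g$ nor $g+1$, the value of $[g]\psi$ is the maximum of $d(v-u)[\![\psi]\!]_v$ over the positions $v$ in the next block of color $g$. For $\sigma\in\Sigma^3$, let $\mathit{read}_\sigma:=\sigma_1\wedge\mathsf X\sigma_2\wedge\mathsf{XX}\sigma_3$. Define a reference formula and an error formula by
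$$\mathit{Ref}:=\bigwedge_g\mathsf G\big((\mathit{blk}\wedge c_g)\to\langle c_{g+2}\rangle\mathit{End}_g\big),$$
$$\mathit{Err}:=\bigvee_{g,\sigma}\mathsf F\Big(\mathit{blk}\wedge c_g\wedge[g{+}1]\big(\mathit{read}_\sigma\wedge[g{+}3](\mathsf X\neg\,\mathrm{next}(\sigma)\wedge\mathit{End}_g)\big)\Big).$$
Let $S'_k$ and $Z'_k$ be copies of $S_k$ and $Z_k$ that use a fresh proposition $\sharp'$ in place of $\sharp$. The reduction outputs
$$\Psi:=\mathit{Eq}_k(\{(\mathit{blk},\mathit{blk})\})\wedge@\mathit{Base}\wedge S'_k\wedge Z'_k(\mathit{Ref})\wedge\neg Z'_k(\mathit{Err}).$$
This formula has size $O(n+k)$ and uses a fixed set of propositions. By (2), it remains to show that $\Psi$ is feasible if and only if $M$ accepts $x$.

**Values.** Assume that $\mathit{Base}$ holds at the origin and that all blocks have length $B\ge3$. Let $s_r=rB$ be the first position of block $r$, and let $e_r=(r+5)B-1$. Put $N=e_r-s_r=5B-1$ and $\tau_r=[\![\tau]\!]_{e_r}$.

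Let $g$ be the color of block $r$. At any position $v$ in block $r+2$ or $r+3$, the formula $\mathit{End}_g$ has value $d(e_r-v)\,\tau_r$. The contribution of $s_r$ to $\mathit{Ref}$ is therefore $d(2B)\,d(3B-1)\,\tau_r$. Since $3B-1\equiv2\pmod3$, we have $\beta(3B-1)=1$. Hence
$$[\![\mathit{Ref}]\!]_o=\inf_r\ 2^{-N}\beta(2B)\,\tau_r .\tag{4}$$
In $\mathit{Err}$, the operator $[g{+}1]$ moves from $s_r$ to block $r+1$, and $[g{+}3]$ moves on to block $r+3$. Hence
$$[\![\mathit{Err}]\!]_o=\sup_{r,u,v}\ 2^{-N}\beta(u-s_r)\,\beta(v-u)\,\beta(e_r-v)\,\tau_r .\tag{5}$$
Here $(u,v)$ ranges over the faulty pairs with $u$ in block $r+1$ and $v$ in block $r+3$, and an empty supremum is 0.

**If $\Psi$ is feasible, then $M$ accepts.** Take a word on which $\Psi$ exceeds $1/2$. Then $\mathit{Base}$ holds at the origin, and by Lemma 4 all blocks have a common length $B\ge3$. Lemma 3, applied to $\sharp'$, gives $[\![\mathit{Err}]\!]_o<[\![\mathit{Ref}]\!]_o$.

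Suppose that $(u,u+2B)$ is faulty, with $u$ in block $r+1$. Then $u+2B$ lies in block $r+3$. Since $\beta\ge1$, equations (4) and (5) give
$$[\![\mathit{Err}]\!]_o\ \ge\ 2^{-N}\beta(2B)\,\tau_r\ \ge\ [\![\mathit{Ref}]\!]_o,$$
a contradiction. So (3) holds, and $M$ accepts $x$.

**If $M$ accepts, then $\Psi$ is feasible.** Let $B=p_j/2$. After a late enough origin, use blocks of length $B$, fill block 0 arbitrarily, and write the computation of $M$ from block 1 on. Then $\mathit{Base}$ and (3) hold.

By Lemma 2, both $t=2^{-(B-2)}$ and $2^{-N}$ belong to $T_k$. Since $1\le\beta<2$, we have $d(B-3)>t>d(B-1)$. So Lemma 4(ii) makes the first conjunct of $\Psi$ exceed $1/2$. Place $\sharp'$ so that its level is $2^{-N}$. By Lemma 3, it now suffices to achieve
$$[\![\mathit{Err}]\!]_o<2^{-N}<[\![\mathit{Ref}]\!]_o .$$

Let $\mathit{tick}$ hold exactly at the multiples of $p_{j+1}+3$, and put $\varepsilon=d(p_{j+1}+2)=2^{-p_{j+1}-2}$. At each tick, $\mathsf{XF}_d\,\mathit{tick}$ has value $\varepsilon$. From any position, a tick is at most $p_{j+1}+2$ steps ahead. Therefore
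$$1-\varepsilon\le\tau_r\le1-\varepsilon^2\qquad\text{for all }r.$$
Since $\beta(2B)=1/(1-4\varepsilon)$, equation (4) gives
$$[\![\mathit{Ref}]\!]_o\ge2^{-N}\,\frac{1-\varepsilon}{1-4\varepsilon}>2^{-N}.$$

In (5), the numbers $u-s_r$ and $e_r-v$ lie in $[B,2B-1]$. The number $v-u$ lies in $[B+1,3B-1]$, and it differs from $2B$ by (3). Since $j\ge2$, the only element of $P$ in $[B,3B]$ is $2B$. So all three factors $\beta$ equal 1, and
$$[\![\mathit{Err}]\!]_o\le2^{-N}(1-\varepsilon^2)<2^{-N}.$$
Thus $\Psi$ is feasible. ∎

## 6 Conclusion and Discussion

The assumption of exponential discounting in the perfect-recall bound for SL[D] cannot be relaxed to asymptotically exponential discounting. A sparse and rapidly vanishing perturbation of $2^{-i}$ raises the one-quantifier problem from PSPACE to 2EXPSPACE. A perturbation of $1/(i+1)$ makes it TOWER-complete. With one quantifier and threshold $1/2$, the iterated horizon marks the boundary of elementary complexity for the functions covered by Theorem 2.

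The functions $d_{\exp}$ and $d_{\mathrm{hyp}}$ were designed to generate small thresholds, whereas logarithmic discounting does so without any tuning. All our reductions rely on exact comparison with the threshold. They give no lower bound for approximating values within a prescribed margin.

Two questions remain. Theorem 2 uses the fact that $1/2$ is fixed by negation, and we do not know a corresponding characterization for arbitrary thresholds. We also leave open the exact complexity for other common models of time preference, such as $(i+1)^{-\alpha}$ with $0<\alpha<1$ and averages of two exponential functions.

## A Upper Bounds

We use the following construction of Almagor et al. [2014, Theorem 1 and its proof in the arXiv version]. For an LTL[$d$] formula $\varphi$ and $v\in[0,1]$, there is an alternating weak automaton that accepts every word with $[\![\varphi]\!]_0>v$, and accepts an ultimately periodic word only if $[\![\varphi]\!]_0>v$.

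The automaton has polynomially many states for Boolean formulas. Its other states are assertions $(\chi>t)$ or $(\chi<t)$, generated from $(\varphi>v)$. Here $\chi$ is a subformula of $\varphi$, or a discounted-until subformula whose function has been shifted to $d(\cdot+i)$. Thresholds and shifts change only as follows.

- Passing through a negation replaces $t$ by $1-t$.
- A discounted until with shift $i$ and $0<t\le d(i)$ may pass to its arguments with threshold $t/d(i)$, or to shift $i+1$ with threshold $t$.

*Proof of Proposition 1.* Consider an instance $(\mathcal G,\psi,\vartheta)$ of size $n$, and take the automaton for $\neg\psi$ and $1-\vartheta$. If it accepts some play of $\mathcal G$, it accepts an ultimately periodic one. So the instance is negative exactly when the automaton accepts some play. This can be decided in space polynomial in the sizes of $\mathcal G$ and the automaton, by removing alternation on the fly [Miyano and Hayashi, 1984]. If $\vartheta\in\{0,1\}$, only the thresholds 0 and 1 occur, and the automaton has polynomial size. Assume now that $0<\vartheta<1$.

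On $(0,1)$, the map $t\mapsto1-t$ is one step in the sense of Definition 3. For $0<t<d(i)$, the map $t\mapsto t/d(i)$ is two steps, with digits $i$ and 0. Every change of threshold descends in the formula. Hence all thresholds lie in $\{0,1\}\cup T_{2n}(\vartheta)$.

Let $H$ be the largest horizon of an element of $T_{2n}(\vartheta)$. Then $|T_{2n}(\vartheta)|\le(H+2)^{2n}$, and all shifts are at most $H+2$. A step with digit $i$ multiplies the denominator of a threshold by at most the numerator of $d(i)$. The instance can therefore be decided in space polynomial in $(H+2)^n$ and in the time needed to compute $d(0),\dots,d(H+2)$. This proves (d).

For the other items, suppose that $t\in(0,1)$ has a denominator of at most $b$ bits, where $b\ge2$. Then $t\ge2^{-b}$.

In case (a), $h(t)=O(b)$. One step therefore gives a denominator of at most $b^c$ bits, for a constant $c$. After $2n$ steps, denominators have at most $n^{c^{2n}}$ bits. So $H$ and $(H+2)^n$ are doubly exponential in $n$.

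In case (b), $h(t)=2^{O(b)}$. One step gives a denominator of at most $2^{cb}$ bits, for a constant $c$. So $H\le\mathrm{tow}(O(n))$.

In case (c), all numerators of $d$ equal 1, so denominators never grow. Thus $H\le2^n$ and $(H+2)^n=2^{O(n^2)}$. ∎
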